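\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ConvD}{\overset{d}{\rightarrow}}
\newcommand{\ConvFDD}{\overset{f.d.d.}{\longrightarrow}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}

\title{Multilinear polynomial-form processes\\ with vanishing long-run variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{\epsilon_i\}$ be i.i.d.\ with mean $0$ and variance $1$, let $\{a_i\}$ be square summable with at least $k$ nonzero terms, and set
\[X(n)=\sum_{i_1<\ldots<i_k}a_{i_1}\ldots a_{i_k}\epsilon_{n-i_1}\ldots\epsilon_{n-i_k}.\]
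The short-memory limit theorems for $X(n)$ assume that its long-run variance is positive. Which filters does this assumption exclude? For causal filters and $k\ge3$, it excludes a single family of ARMA filters, and the variance of the partial sums is either bounded or grows at least linearly. For two-sided filters whose transfer function is nonzero almost everywhere, exactly two more families appear at each order $k\ge3$: filters of Hilbert-transform type, and the Fourier coefficients of certain quotients of theta functions. For $k=2$ the excluded filters are the all-pass filters. If $\sum_{|i|>n}a_i^2$ is regularly varying with index $2H-1\in(-1,0)$, these lead, in finite-dimensional distributions, to a fractional Brownian motion with Hurst index $H<1/2$. It is independent of the Brownian and Hermite limits generated by the same noise.
\end{abstract}

\noindent\textbf{AMS Classification:} 60F05, 60G10, 39B32, 33D15

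\section{Introduction}

Let $\{\epsilon_i,\ i\in\Z\}$ be i.i.d.\ with mean $0$ and variance $1$. The \emph{long-run variance} of a stationary sequence with summable autocovariance $\gamma(n)$ is $\sum_n\gamma(n)$. For a linear process $\sum_{i\ge1}a_i\epsilon_{n-i}$ with summable coefficients, it equals $(\sum_ia_i)^2$, so one linear condition makes it vanish. The partial sums may then have a variance of order $N^{2H}$ for any $H\in(0,1/2)$, and converge after normalization to fractional Brownian motion \cite{Dav}. Such a process is called \emph{antipersistent}.

The \emph{multilinear polynomial-form process} of order $k$ with real filter $a\in\ell^2(\Z)$, and its partial sums, are
\begin{equation}\label{eq:X}
X(n)=\sum_{i_1<\ldots<i_k}a_{i_1}\ldots a_{i_k}\epsilon_{n-i_1}\ldots\epsilon_{n-i_k},\qquad S_N=\sum_{n=1}^NX(n).
\end{equation}
The filter is \emph{causal} if $a_i=0$ for $i\le0$. Its \emph{transfer function} is $A(z)=\sum_ia_iz^i$, an $L^2$ function on the unit circle $\T$. Bai and Taqqu \cite{BT13} obtained the joint limit of the partial sums when several causal filters act on one noise. In their Definition 2.3, $X(n)$ is \emph{short-range dependent} (SRD) if
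\begin{equation}\label{eq:decay}
|a_i|\le c\,i^{d-1},\quad i\ge1,\qquad\text{for some } d<\tfrac12\left(1-\tfrac1k\right),
\end{equation}
and if, in addition,
\begin{equation}\label{eq:pos}
\sum_{n=-\infty}^\infty\gamma(n)>0.
\end{equation}
We ask which filters violate (\ref{eq:pos}) when $k\ge2$, and what becomes of their partial sums.

The question depends on both features of (\ref{eq:X}): the kernel is a product, and the diagonals are left out. The long-run variance vanishes exactly when
\begin{equation}\label{eq:deg}
\sum_{n}a_{n+j_1}\ldots a_{n+j_k}=0\qquad\text{for all \emph{distinct} integers } j_1,\ldots,j_k.
\end{equation}
For $k\ge3$ this system is heavily overdetermined. We solve it for every $k\ge3$ and every $a\in\ell^2(\Z)$, with no further decay assumption. Apart from the filters with fewer than $k$ nonzero terms, for which $X(n)=0$, the causal solutions are
\begin{equation}\label{eq:arma}
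A(z)=c\,z^{n_0}\,\frac{z^p-w^{k-1}}{1-wz^p},\qquad c\ne0,\quad 0<|w|<1,\quad n_0,p\in\{1,2,\ldots\}.
\end{equation}
Their partial sums telescope. It follows that for a causal process of order $k\ge3$, $\Var(S_N)$ can never be both unbounded and $o(N)$. Two-sided filters with $A\neq0$ a.e.\ give exactly two more families, generated by
\[
a_n=\frac{w^n}{n+\theta}\quad(w^k=1)\qquad\text{and}\qquad a_n=\frac{w^n}{w^k-q^n}\quad(0<|q|<|w|<1).
\]
In the second, the cancellation is due to a zero of a theta function. The order $k=2$ behaves differently: every all-pass filter solves (\ref{eq:deg}), and antipersistence does occur, even under (\ref{eq:decay}). It adds a new, independent component to the limit vector of \cite{BT13}.

Under suitable dependence conditions, a stationary sequence has zero long-run variance exactly when it is a coboundary; see \cite[Chapter 18]{IL}, and \cite{HK} for nonconventional sums. Such criteria do not identify the filters. Limits with $H<1/2$ were obtained for discrete chaos in \cite{BT14}, but by applying an additional fractional filter to $X(n)$. The sums in (\ref{eq:deg}) are higher-order autocorrelations, studied for instance in \cite{JK}. There they are given at all lags, so that the Fourier transform turns them into a product, whereas here they are unknown on the diagonals. For $k=3$, (\ref{eq:deg}) says that $A(x)A(y)A(z)=f(x)+f(y)+f(z)$ on $\{xyz=1\}$ for some function $f$. Elliptic functions are known to give the analytic solutions of related equations of addition type \cite{BC,BB}. We know of no earlier classification for (\ref{eq:deg}), and our proof does not use those results. Its main step is that a solution of order $k\ge3$ with infinite support and $A\ne0$ a.e.\ becomes a solution of order $k-1$ after multiplication by a suitable geometric sequence.

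Section \ref{sec:pre} relates the variance to (\ref{eq:deg}) and recalls the limit theorems we need. The results are stated in Section \ref{sec:res}, for a) the causal case, b) the two-sided case and c) the second-order case. The general classification is Theorem \ref{Thm:two}. Section \ref{sec:proof} contains the proofs.

\section{Preliminaries}\label{sec:pre}

Filters are real whenever the process $X(n)$ is involved, but the classification requires complex sequences. For $a\in\ell^2(\Z;\C)$ and a finite set $I\subset\Z$ with $|I|\ge2$, put
\[
a_I(n)=\prod_{j\in I}a_{n+j},\qquad \rho(I)=\sum_{n\in\Z}a_I(n).
\]
The sequence $a_I$ is summable, and $\rho(I)$ does not change when $I$ is translated. The letter $C$ denotes constants that may vary from line to line.

\begin{Def}\label{Def:deg}
Let $a,b\in\ell^2(\Z;\C)$ and $k\ge2$. We say that $a$ is
\begin{enumerate}[(a)]
\item \emph{$k$-degenerate}, if $\rho(I)=0$ whenever $|I|=k$;
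\item a \emph{copy} of $b$, if there are $c\ne0$, $n_0\in\Z$ and $p\in\Z\setminus\{0\}$ such that $a_{n_0+pn}=cb_n$ for all $n$, and $a$ vanishes outside $n_0+p\Z$.
\end{enumerate}
\end{Def}

A copy of $b$ is $k$-degenerate if and only if $b$ is, because $a_I=0$ unless $I$ lies in one residue class modulo $p$.

\begin{Pro}\label{Pro:var}
Let $X(n)$ be as in (\ref{eq:X}) with $k\ge2$, and let $\sigma^2=\sum_{|I|=k,\ \min I=0}\rho(I)^2\in[0,\infty]$. Then
\begin{equation}\label{eq:fatou}
\liminf_{N\to\infty}N^{-1}\Var(S_N)\ge\sigma^2.
\end{equation}
If, moreover,
\begin{equation}\label{eq:abs}
\sum_n\Big(\sum_i|a_ia_{i+n}|\Big)^k<\infty,
\end{equation}
then $\sum_n|\gamma(n)|<\infty$ and $\sum_n\gamma(n)=\sigma^2$.
\end{Pro}
\begin{proof}
We have $X(n)=\sum_{|I|=k}a_I(n)\prod_{j\in I}\epsilon_{-j}$, and the products are orthonormal. Grouping the translates of each $I$ gives
\begin{equation}\label{eq:gamma}
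\gamma(n)=\sum_{|I|=k,\ \min I=0}\gamma_I(n),\qquad\gamma_I(n)=\sum_ra_I(r)a_I(r+n).
\end{equation}
Hence $N^{-1}\Var(S_N)$ is the sum over these $I$ of
\[
\sum_n\Big(1-\frac{|n|}{N}\Big)_+\gamma_I(n)=\frac1N\sum_r\Big(\sum_{n=1}^Na_I(n+r)\Big)^2.
\]
Each of these terms is nonnegative and tends to $\sum_n\gamma_I(n)=\rho(I)^2$. Fatou's lemma gives (\ref{eq:fatou}). With $|a|$ in place of $a$, the double sum in (\ref{eq:gamma}) is at most $(\sum_i|a_ia_{i+n}|)^k$. The last claim therefore follows from Fubini's theorem.
\end{proof}

\begin{Rem}
For a causal filter and $k\ge2$, we may take $d>0$ in (\ref{eq:decay}). Then $\sum_i|a_ia_{i+n}|=O(|n|^{2d-1})$ and (\ref{eq:abs}) holds. Thus, under (\ref{eq:decay}), condition (\ref{eq:pos}) fails exactly when $a$ is $k$-degenerate.
\end{Rem}

We next recall two limit theorems, which are used only for $k=2$. A causal process (\ref{eq:X}) is \emph{long-range dependent} (LRD) if $a_i=i^{d-1}L(i)$ with $\frac12(1-\frac1k)<d<\frac12$ and $L$ slowly varying. For a finite set $I$ with $\min I=0$ and a bounded interval $\Delta\subset\mathbb{R}$, let
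\begin{equation}\label{eq:T}
T_N(I,\Delta)=\frac1{\sqrt N}\sum_{n/N\in\Delta}\ \prod_{j\in I}\epsilon_{n-j}.
\end{equation}
We write $\ConvFDD$ for convergence of finite-dimensional distributions.

\begin{Thm}[\cite{BT13}]\label{Thm:BT}
Let $X_1(n),\ldots,X_J(n)$ be causal SRD or LRD processes of arbitrary orders, built from the same $\{\epsilon_i\}$. Let $\mathbf Y_N(t)$ be the vector of the sums $\sum_{n=1}^{[Nt]}X_j(n)$, each normalized to have asymptotic variance $1$ at $t=1$. Then $\mathbf Y_N(t)\ConvFDD\mathbf Y(t)$, where the components of $\mathbf Y$ are Brownian motions and Hermite processes.

Moreover, given $t\ge0$ and $\eta>0$, each component of $\mathbf Y_N(t)$ is, for all large $N$, within $\eta$ in $L^2$ of a fixed polynomial in finitely many of the variables (\ref{eq:T}).
\end{Thm}

The convergence is Theorem 3.5 of \cite{BT13}, and the approximation is the one used in Section 4 there. For an SRD component one truncates the filter, which gives a linear combination of the $T_N(I,(0,t])$ up to an error $O(N^{-1/2})$. For an LRD component one replaces the kernel by a simple function, which gives a polynomial in the $T_N(\{0\},\Delta)$.

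\begin{Thm}[\cite{PT,NPR}]\label{Thm:inv}
Let $Q_{j,N}=\sum_{|I|=k_j}h_{j,N}(I)\prod_{i\in I}\epsilon_i$, $j=1,\ldots,J$, where $k_j\ge1$ and the kernels are square summable. Suppose that, as $N\to\infty$, the covariance matrix converges to $\Sigma$, the influences $\sup_i\sum_{I\ni i}h_{j,N}(I)^2$ tend to $0$, and each $Q_{j,N}$ is asymptotically normal when the noise is Gaussian. Then $(Q_{1,N},\ldots,Q_{J,N})\ConvD N(0,\Sigma)$ for any i.i.d.\ noise with mean $0$ and variance $1$.
\end{Thm}

For Gaussian noise this is the theorem of Peccati and Tudor \cite{PT}. The invariance principle \cite[Theorem 7.1]{NPR} extends it to finitely supported kernels and noise with a third moment. Both restrictions are removed by $L^2$ approximation. One truncates the kernels and replaces $\epsilon_i$ by a bounded standardized function $\epsilon_i'$ of $\epsilon_i$, with $r=\E\epsilon_i\epsilon_i'$ close to $1$. The replacement changes $Q_{j,N}$ by a variable of variance $2(1-r^{k_j})\Var(Q_{j,N})$.

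\section{Classification and convergence results}\label{sec:res}

We begin with the filters considered in \cite{BT13}. Condition (\ref{eq:decay}) is not needed.

\begin{Thm}\label{Thm:causal}\textbf{Causal Case.}
Let $k\ge3$, and let $a$ be a real, causal, square-summable filter with at least $k$ nonzero terms. The following are equivalent:
\begin{enumerate}[(i)]
\item $\liminf_{N}N^{-1}\Var(S_N)=0$;
\item $\sup_N\Var(S_N)<\infty$;
\item $A(z)$ has the form (\ref{eq:arma}) with $c$ and $w$ real.
\end{enumerate}
In particular, if (\ref{eq:decay}) holds and $A$ is not of the form (\ref{eq:arma}), then (\ref{eq:pos}) holds automatically.
\end{Thm}

This is a consequence of the following classification.

\begin{Thm}\label{Thm:two}\textbf{Two-sided Case.}
Let $k\ge3$, and let $a\in\ell^2(\Z;\C)$ have at least $k$ nonzero terms.
\begin{enumerate}
\item Suppose that $A\ne0$ a.e.\ on $\T$. Then $a$ is $k$-degenerate if and only if it is a copy of one of the following sequences:
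\begin{enumerate}[(a)]
\item $b_n=0$ for $n<0$, $\ b_0=-\dfrac{w^k}{1-w^k}$, $\ b_n=w^n$ for $n\ge1$, where $0<|w|<1$;
\item $b_n=\dfrac{w^n}{n+\theta}$, $n\in\Z$, where $w^k=1$ and $\theta\notin\Z$;
\item $b_n=\dfrac{w^n}{w^k-q^n}$, $n\in\Z$, where $0<|q|<|w|<1$ and $w^k\notin q^{\Z}$.
\end{enumerate}
If $a$ is real, then the parameters are real.
\item Suppose that $A=0$ on a set of positive measure. Then $a$ is $k$-degenerate if and only if $A(z_1)\cdots A(z_k)=0$ a.e.\ on $\{(z_1,\ldots,z_k)\in\T^k:z_1\cdots z_k=1\}$. This cannot happen if $a$ is real and $k$ is even.
\end{enumerate}
\end{Thm}

\begin{Rem}
The cancellation in (a) can be seen directly. Let $V(n)$ be the process of order $k$ with filter $w^i$, $i\ge0$. The terms of $V(n)$ that do not contain $\epsilon_n$ add up to $w^kV(n-1)$. Since $w^k(1-b_0)=-b_0$, the filter (a) gives
\[
X(n)=b_0\big(V(n)-w^kV(n-1)\big)+w^kV(n-1)=b_0\big(V(n)-V(n-1)\big).
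\]
\end{Rem}

\begin{Rem}
The transfer function of (c) is a quotient of theta functions known as Kronecker's function; see (\ref{eq:ram}) with $k=1$. Up to a constant factor, (a) is the limit of (c) as $q\to0$. Taking $q=w^2$ shows that $a_n=1/\sinh(\lambda(n+\frac12))$, $\lambda>0$, is $k$-degenerate for every odd $k\ge3$. For odd $k$, any filter with $A(e^{i\omega})$ supported in $|\omega-\pi|<\pi/k$ is an example for part 2.
\end{Rem}

\begin{Thm}\label{Thm:gap}\textbf{Growth of the Variance.}
Let $k\ge3$, and let $a\in\ell^2(\Z)$ be real with at least $k$ nonzero terms. Assume that $k$ is even or that $A\ne0$ a.e. If $a$ is a copy of (a), (b) or (c), then $\sup_N\Var(S_N)<\infty$. Otherwise $\liminf_NN^{-1}\Var(S_N)>0$.
\end{Thm}

We make no claim about the growth of $\Var(S_N)$ for the odd-order solutions in part 2 of Theorem \ref{Thm:two}. None of them is causal.

At order two, intermediate growth is possible.

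\begin{Thm}\label{Thm:second}\textbf{Second-order Case.}
Let $k=2$, and let $a\in\ell^2(\Z)$ be real with $\sum_ia_i^2=1$. Then $\liminf_NN^{-1}\Var(S_N)=0$ if and only if $a$ is all-pass, that is, $|A|=1$ a.e. In that case the following hold.
\begin{enumerate}
\item If $\xi,\xi'$ are independent with $P(\xi=i)=P(\xi'=i)=a_i^2$, then
\begin{equation}\label{eq:var2}
\Var(S_N)=\tfrac12\,\E\min(|\xi-\xi'|,N).
\end{equation}
\item If $\sum_i|i|a_i^2<\infty$, then $\Var(S_N)$ is bounded. Otherwise $S_N/\sqrt{\Var(S_N)}\ConvD N(0,1)$.
\item Suppose that, for some $H\in(0,1/2)$ and some slowly varying $L$,
\begin{equation}\label{eq:tail}
\sum_{|i|>n}a_i^2=n^{2H-1}L(n),\qquad n\ge1.
\end{equation}
Then $\Var(S_N)\sim N^{2H}L(N)/(2H)$. For any $\mathbf Y_N$ as in Theorem \ref{Thm:BT}, built from the same noise,
\[
\Big(\frac{S_{[Nt]}}{\sqrt{\Var(S_N)}},\ \mathbf Y_N(t)\Big)\ConvFDD\big(B_H(t),\mathbf Y(t)\big),
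\]
where $B_H$ is a standard fractional Brownian motion with Hurst index $H$, independent of $\mathbf Y$.
\end{enumerate}
\end{Thm}

\begin{Rem}
The transfer function of a causal all-pass filter is an inner function, and then $\sum_iia_i^2<\infty$ only for finite Blaschke products \cite{NS}. So every causal all-pass filter that is not rational gives an unbounded, sublinear variance. Note also that the independence in part 3 holds even when $\mathbf Y_N$ has components of order two.
\end{Rem}

\begin{Thm}\label{Thm:range}\textbf{Range of the Hurst Index.}
Let $H\in(0,1/2)$. There is a real causal all-pass filter satisfying both (\ref{eq:decay}) with $k=2$ and (\ref{eq:tail}) if and only if $H<1/4$.
\end{Thm}

\section{Proofs of the classification and convergence results}\label{sec:proof}

\subsection{Two-sided case}

Call $a\in\ell^2(\Z;\C)$ \emph{admissible} if its support is infinite and $A\ne0$ a.e. For $f\in\ell^2(\Z;\C)$ define
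\[
(\Lambda_af)(j)=\sum_nf(n)a_{n+j},\qquad j\in\Z.
\]
These numbers are the Fourier coefficients of the integrable function $A(z)\sum_nf(n)z^{-n}$. Hence $\Lambda_a$ is injective when $A\ne0$ a.e. We also need the decay rates
\[
\alpha=-\limsup_{n\to\infty}\frac{\log|a_n|}n,\qquad\beta=-\limsup_{n\to\infty}\frac{\log|a_{-n}|}n,
\]
which lie in $[0,\infty]$.

\emph{In the next five lemmas, $a$ is admissible and $k$-degenerate, $k\ge3$, and $m=k-1$.} For $|I|=m$, let
\[
B_I(z)=\sum_na_I(n)z^{-n}.
\]
To lower the order we look for a common zero of all the $B_I$. The first lemma reduces this to finding a zero of a single function.

\begin{Lem}\label{Lem:G}
There are a nonzero Laurent polynomial $P$, Laurent polynomials $R_I$, and a function $G(z)=\sum_ng_nz^{-n}$ such that
\begin{equation}\label{eq:G}
AG=P\ \text{ a.e.\ on }\T,\qquad B_I=R_IG\ \text{ on $\T$ for all }|I|=m,
\end{equation}
and, for some constants $C$ and $l_0$,
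\begin{equation}\label{eq:g}
|g_n|\le C\max_{|l|\le l_0}|a_{n+l}|^m,\qquad n\in\Z.
\end{equation}
In particular, $g\in\ell^1$.
\end{Lem}
\begin{proof}
For $j\notin I$ we have $(\Lambda_aa_I)(j)=\rho(I\cup\{j\})=0$. Thus $P_I:=AB_I$ is a Laurent polynomial. Some $P_I$ is nonzero, because some $a_I$ is nonzero and $\Lambda_a$ is injective.

The ring $\C[z,z^{-1}]$ is a principal ideal domain. Let $P$ generate the ideal spanned by all the $P_I$. Then $P_I=R_IP$ for every $I$, and $P=\sum_sQ_sP_{I_s}$ for finitely many sets $I_s$ and Laurent polynomials $Q_s$. Put $G=\sum_sQ_sB_{I_s}$. Then (\ref{eq:g}) holds, $AG=P$, and $A(B_I-R_IG)=0$. Since $A\ne0$ a.e.\ and $B_I-R_IG$ is continuous, we get (\ref{eq:G}).
\end{proof}

By (\ref{eq:G}), $A$ is essentially the reciprocal of $G$, while by (\ref{eq:g}) the coefficients of $G$ decay faster than those of $A$. The next two lemmas exploit this. The first is a bootstrap of the kind used for the decay of solitary waves; compare \cite{BL}.

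\begin{Lem}\label{Lem:exp}
If $G$ has no zero on $\T$, then $\alpha>0$ and $\beta>0$.
\end{Lem}
\begin{proof}
By Wiener's lemma, $1/G$ has summable coefficients. Hence so does $A=P/G$. Choose a Laurent polynomial $U$ so close to $1/G$ that $D(z):=1-U(z)G(z)=\sum_nd_nz^{-n}$ satisfies $\sum_n|d_n|\le1/8$. Then
\begin{equation}\label{eq:fix}
A=AD+UP.
\end{equation}
For $n\neq0$, the coefficient $d_n$ obeys a bound of the form (\ref{eq:g}).

For $\delta\in[0,1]$ and $M<\infty$, let $\|\cdot\|_{\delta,M}$ be the $\ell^1$ norm of the coefficients with weight $e^{\delta\min(|n|,M)}$. This norm is submultiplicative, and $\|UP\|_{\delta,M}\le x_0$ for some $x_0>0$ independent of $\delta$ and $M$. Put $x(\delta)=\|A\|_{\delta,M}<\infty$.

Shifting $n$ by $l$ changes the weight by a factor of at most $e^{|l|}$. Since $m\ge2$ and $a_n\to0$ as $|n|\to\infty$, the bound on $d_n$ gives a $K$, independent of $\delta$ and $M$, such that
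\[
\sum_{|n|>K}|d_n|e^{\delta\min(|n|,M)}\le\frac{x(\delta)}{16x_0}.
\]
Choose $\delta_0\in(0,1]$ with $e^{\delta_0K}\le2$. For $\delta\le\delta_0$, (\ref{eq:fix}) yields
\[
x(\delta)\le x(\delta)\Big(\frac14+\frac{x(\delta)}{16x_0}\Big)+x_0.
\]
This excludes the value $x(\delta)=2x_0$. Also by (\ref{eq:fix}), $x(0)\le8x_0/7$. As $x$ is continuous, $x(\delta_0)<2x_0$. Letting $M\to\infty$ gives $\sum_n|a_n|e^{\delta_0|n|}\le2x_0$.
\end{proof}

\begin{Lem}\label{Lem:super}
At least one of $\alpha$ and $\beta$ is finite.
\end{Lem}
\begin{proof}
Suppose that $\alpha=\beta=\infty$. Then $A$ and, by (\ref{eq:g}), $G$ are holomorphic in $\C\setminus\{0\}$, and $AG=P$ there. So $A$ has finitely many zeros, and
\[
A(z)=Q(z)e^{\phi_+(z)+\phi_-(1/z)},\qquad G(z)=\widetilde Q(z)e^{-\phi_+(z)-\phi_-(1/z)},
\]
where $Q,\widetilde Q$ are nonzero Laurent polynomials and $\phi_\pm$ are entire with $\phi_\pm(0)=0$. Let $\mu(r)$ be the larger of the maxima of $|\phi_+|$ and $|\phi_-|$ on $|z|=r$.

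For large $r$, Cauchy's estimates on $|z|=r$ and $|z|=1/r$ give $|a_n|\le r^{C-|n|}e^{\mu(r)}$. By (\ref{eq:g}) and $m\ge2$, we get $|g_n|\le r^{C-2|n|}e^{m\mu(r)}$. Hence $|G|\le r^Ce^{m\mu(r)}$ on the circles $|z|=r^2/2$ and $|z|=2/r^2$. It follows that
\[
-\mathrm{Re}\,\phi_\pm(z)\le m\mu(r)+C\log r,\qquad|z|=r^2/2.
\]
The Schwarz lemma and then the Borel--Carath\'eodory inequality give
\[
\frac r4\,\mu(r)\le\mu(r^2/4)\le2m\mu(r)+C\log r.
\]
Thus $\mu(r)\to0$ as $r\to\infty$, so $\phi_\pm=0$ and $A=Q$. This contradicts the fact that $a$ has infinite support.
\end{proof}

We can now lower the order.

\begin{Lem}\label{Lem:reduce}
There is $\zeta\in\C\setminus\{0\}$ such that $\tilde a_n=\zeta^na_n$ is admissible and $(k-1)$-degenerate, and such that $\{\zeta^{-n}a_n\}\in\ell^2$.
\end{Lem}
\begin{proof}
The statement is invariant under $n\mapsto-n$, so we may assume $\alpha\le\beta$. If $\zeta^m=1/z_0$, then
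\begin{equation}\label{eq:twist}
\sum_n\tilde a_I(n)=\zeta^{\sum_{j\in I}j}\,B_I(z_0),\qquad|I|=m,
\end{equation}
whenever the series converge absolutely. If $G$ has a zero $z_0\in\T$, then $|\zeta|=1$, and the lemma follows from (\ref{eq:G}) and (\ref{eq:twist}).

Otherwise $0<\alpha<\infty$, by Lemmas \ref{Lem:exp} and \ref{Lem:super}. The annulus of convergence of $A$ is $e^{-\beta}<|z|<e^\alpha$. The series $G$ and $B_I$ converge in
\[
e^{-m\alpha}<|z|<e^{m\beta},
\]
and $B_I=R_IG$ holds throughout this annulus. Since $\alpha<m\beta$, it contains the circle $|z|=e^\alpha$. If $G$ had no zero on that circle, then $A=P/G$ would extend holomorphically across it, contrary to the definition of $\alpha$. So $G(z_0)=0$ for some $z_0$ with $|z_0|=e^\alpha$, and all the sums (\ref{eq:twist}) vanish.

Finally, $|\zeta|=e^{-\alpha/m}$, so $\zeta$ and $1/\zeta$ both lie in the open annulus of convergence of $A$. Therefore $\{\zeta^{\pm n}a_n\}\in\ell^2$, and the transfer function $A(\zeta z)$ of $\tilde a$ has only finitely many zeros on $\T$.
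\end{proof}

\begin{Lem}\label{Lem:shape}
The sequence $a$ is a copy of one of the following:
\begin{enumerate}
\item[(a$'$)] $b_n=0$ for $n<0$, $b_0\ne0$, and $b_n=w^n$ for $n\ge1$, where $0<|w|<1$;
\item[(b$'$)] $b_n=w^n/(n+\theta)$, where $|w|=1$ and $\theta\notin\Z$;
\item[(c$'$)] $b_n=w^n/(1-tq^n)$, where $0<|q|<|w|<1$, $t\ne0$ and $t\notin q^\Z$.
\end{enumerate}
\end{Lem}
\begin{proof}
Applying Lemma \ref{Lem:reduce} $k-3$ times gives an admissible $3$-degenerate sequence $a'$ that differs from $a$ by a geometric factor. One more application gives $\zeta$ such that $\tilde a_n=\zeta^na'_n$ is admissible and $2$-degenerate, and $\{\zeta^{-n}a_n'\}\in\ell^2$.

Since $\tilde a$ is $2$-degenerate, $\Lambda_{\tilde a}$ maps $\{\tilde a_{n+l}\}_n$ to a multiple of the indicator of $\{l\}$. The multiple is nonzero, by injectivity. For $l\ge1$, the sequence $f(n)=\zeta^{-n}a'_na'_{n+l}$ is in $\ell^2$. Since $a'$ is $3$-degenerate,
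\[
(\Lambda_{\tilde a}f)(j)=\zeta^j\sum_na'_na'_{n+l}a'_{n+j}=0,\qquad j\notin\{0,l\}.
\]
By injectivity again, $f$ is a linear combination of $\{\tilde a_n\}$ and $\{\tilde a_{n+l}\}$. In terms of $u_n=\zeta^{-2n}a'_n$, this says that there are constants $c_l,c_l'$ with
\begin{equation}\label{eq:riccati}
u_nu_{n+l}=c_lu_n+c_l'u_{n+l},\qquad n\in\Z,\ l\ge1.
\end{equation}

Let $\mathcal S$ be the support of $u$, and let $p$ be the smallest distance between two of its points. By (\ref{eq:riccati}), $(c_p,c_p')\ne(0,0)$. After a reflection we may assume that $c_p\ne0$, and then (\ref{eq:riccati}) shows that $\mathcal S+p\subset\mathcal S$. If $\mathcal S$ met two residue classes modulo $p$, it would contain two points at distance less than $p$. So, after an affine change of index, $\mathcal S$ is $\{0,1,\ldots\}$ or $\Z$, and
\[
u_nu_{n+1}=cu_n+c'u_{n+1},\qquad c\ne0.
\]
The original sequence $a$ is a copy of $\{w^nu_n\}$ for some $w\ne0$.

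If $\mathcal S=\{0,1,\ldots\}$, then taking $n=-1$ gives $c'=0$. Hence $u_n=c$ for $n\ge1$, which is (a$'$).

If $\mathcal S=\Z$, then $c'\ne0$, since otherwise $w^nu_n=cw^n$ would not be in $\ell^2(\Z)$. With $q=-c'/c$ we have
\[
1/u_{n+1}=q/u_n+1/c.
\]
If $q=1$, then $1/u_n=(n+\theta)/c$, and square summability forces $|w|=1$. This is (b$'$). If $q\ne1$, then $1/u_n$ is a multiple of $1-tq^n$ for some $t$. The cases $t=0$ and $|q|=1$ are impossible, because then $|w^n/(1-tq^n)|\ge|w|^n/(1+|t|)$. Replacing $(w,t,q)$ by $(w/q,1/t,1/q)$ only multiplies $w^n/(1-tq^n)$ by a constant, so we may take $|q|<1$. Square summability at both ends then means $|q|<|w|<1$. This is (c$'$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:two}]
\emph{Part 1.} Suppose that $a$ has finite support. Choose $k$ points of the support, including the first and the last, and call this set $I$. Then $\rho(I)=a_I(0)\ne0$, so $a$ is not $k$-degenerate. By Lemma \ref{Lem:shape}, it remains to decide which of the sequences (a$'$), (b$'$) and (c$'$) are $k$-degenerate.

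In case (a$'$), for $|I|=k$ and $\min I=0$,
\[
\rho(I)=w^{\sum_{j\in I}j}\Big(b_0+\frac{w^k}{1-w^k}\Big).
\]
This gives (a).

In cases (b$'$) and (c$'$), all the equations $\rho(I)=0$ reduce to the one for $I_0=\{0,\ldots,k-1\}$. Indeed, the shifts of $1/b$ lie in a two-dimensional space, and any two distinct shifts span it. If $I$ is not an interval, let $i=\min I$ and $l=\max I$, and pick $j\notin I$ between them. There are constants $\lambda,\lambda'$ such that $1/b_{n+j}=\lambda/b_{n+i}+\lambda'/b_{n+l}$ for all $n$. Multiplying by $b_{I\cup\{j\}}(n)$ and summing over $n$ gives
\[
\rho(I)=\lambda\,\rho\big((I\cup\{j\})\setminus\{i\}\big)+\lambda'\rho\big((I\cup\{j\})\setminus\{l\}\big).
\]
Both sets on the right have smaller diameter than $I$. By induction, every $\rho(I)$ is a multiple of $\rho(I_0)$. We compute $\rho(I_0)$, writing $z=w^k$.

In case (b$'$), $\rho(I_0)$ is a nonzero multiple of
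\[
\Phi_k(z)=\sum_n\frac{z^n}{(n+\theta)\cdots(n+\theta+k-1)}.
\]
For $z=1$ this sum telescopes to $0$. For $z=e^{i\omega}$ with $0<\omega<2\pi$, we have $\Phi_s(z)=(1-1/z)\Phi_{s-1}(z)/(s-1)$ for $s\ge2$. The classical Fourier series $\Phi_1(e^{i\omega})=\pi e^{i(\pi-\omega)\theta}/\sin\pi\theta$ does not vanish, so $\Phi_k(z)\ne0$. This gives (b).

In case (c$'$), write $(x)_\infty=\prod_{j\ge0}(1-xq^j)$. Ramanujan's ${}_1\psi_1$ summation \cite[(5.2.1)]{GR}, with upper parameter $t$ and lower parameter $tq^k$, states that
\begin{equation}\label{eq:ram}
\sum_{n\in\Z}\frac{z^n}{\prod_{j=0}^{k-1}(1-tq^{n+j})}=\frac{(q)_\infty\,(q^k)_\infty\,(tz)_\infty\,(q/(tz))_\infty}{(t)_\infty\,(q/t)_\infty\,(z)_\infty\,(q^k/z)_\infty},\qquad|q|^k<|z|<1.
\end{equation}
The left side is a nonzero multiple of $\rho(I_0)$. The right side vanishes exactly when $tz\in q^\Z$. After a shift of the index this means $t=w^{-k}$, which gives (c).

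If $a$ is real, then $w=\lim_{n\to\infty}b_{n+1}/b_n$ is real. In (c), so is $w/q=\lim_{n\to-\infty}b_{n+1}/b_n$. In (b), so is $wb_0/b_1=1+1/\theta$.

\emph{Part 2.} For arbitrary integers $j_1,\ldots,j_k$, put $R(j_1,\ldots,j_k)=\sum_na_{n+j_1}\cdots a_{n+j_k}$. As a function of any one variable, $R$ is the sequence of Fourier coefficients of $A$ times a bounded function. If this sequence is finitely supported then it is zero, because a nonzero Laurent polynomial cannot vanish on a set of positive measure.

Let $a$ be $k$-degenerate. We show by downward induction on $r$ that $R=0$ whenever $j_1,\ldots,j_r$ are distinct. This holds for $r=k$. Suppose it holds for $r$, and fix all the variables except $j_r$, with $j_1,\ldots,j_{r-1}$ distinct. As a function of $j_r$, $R$ is supported in $\{j_1,\ldots,j_{r-1}\}$, and is therefore zero. So the claim holds for $r-1$. The case $r=1$ says that $R$ vanishes identically.

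Thus $a$ is $k$-degenerate if and only if $R\equiv0$. The numbers $R(0,j_2,\ldots,j_k)$ are the Fourier coefficients of the function $A(1/(z_2\cdots z_k))A(z_2)\cdots A(z_k)$, which is integrable on $\T^{k-1}$ by the Cauchy--Schwarz inequality. This proves the equivalence. If $a$ is real and $k$ is even, then $R(0,\ldots,0)=\sum_na_n^k>0$.
\end{proof}

\subsection{Growth of the variance and the causal case}

\begin{proof}[Proof of Theorem \ref{Thm:gap}]
If $a$ is not a copy of (a), (b) or (c), then by Theorem \ref{Thm:two} it is not $k$-degenerate. Hence $\sigma^2>0$, and (\ref{eq:fatou}) applies.

If $a$ is such a copy, then it is $k$-degenerate and $|a_i|\le C/(1+|i|)$. Therefore
\[
|\gamma(n)|\le\Big(\sum_i|a_ia_{i+n}|\Big)^k\le C\Big(\frac{\log(2+|n|)}{1+|n|}\Big)^k.
\]
Proposition \ref{Pro:var} gives $\sum_n\gamma(n)=0$, and $\sum_n|n\gamma(n)|<\infty$ because $k\ge3$. It follows that
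\[
\Var(S_N)=\sum_n(N-|n|)_+\gamma(n)=-\sum_n\min(|n|,N)\gamma(n)
\]
is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:causal}]
The function $A$ is a nonzero element of the Hardy space $H^2$, so $A\ne0$ a.e.\ and Theorem \ref{Thm:gap} applies. The supports of (b) and (c) are unbounded in both directions. Hence the only causal copies are those of (a) with $n_0,p\ge1$. The transfer function of (a) is
\[
-\frac{w^k}{1-w^k}+\frac{wz}{1-wz}=\frac{w}{1-w^k}\cdot\frac{z-w^{k-1}}{1-wz},
\]
which gives (\ref{eq:arma}).
\end{proof}

\subsection{Second-order case}

The limit theorem is obtained by passing to Gaussian noise, as is done for critical polynomial forms in \cite{BT16}.

\begin{proof}[Proof of Theorem \ref{Thm:second}]
The numbers $\sum_na_na_{n+l}$ are the Fourier coefficients of $|A|^2$. So $a$ is $2$-degenerate exactly when $|A|=1$ a.e. If it is not, then (\ref{eq:fatou}) gives $\liminf_NN^{-1}\Var(S_N)>0$. From now on assume that $|A|=1$ a.e., and write $v_N=\Var(S_N)$.

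\emph{Part 1.} We have
\[
2\gamma(n)=\Big(\sum_ia_ia_{i+n}\Big)^2-\sum_ia_i^2a_{i+n}^2=\mathbf 1_{\{n=0\}}-P(\xi-\xi'=n).
\]
Hence $2v_N=N-\E(N-|\xi-\xi'|)_+$, which is (\ref{eq:var2}). In particular $v_N=o(N)$, by dominated convergence.

\emph{Part 2.} By (\ref{eq:var2}), $v_N$ increases to $\frac12\E|\xi-\xi'|$. This limit is finite exactly when $\E|\xi|<\infty$. Suppose that it is infinite. Write
\[
S_N=\frac12\sum_{i\ne j}\Pi_{ij}\,\epsilon_{-i}\epsilon_{-j},\qquad\Pi_{ij}=\sum_{n=1}^Na_{n+i}a_{n+j}.
\]
The shifts of $a$ are orthonormal, so $\Pi$ is an orthogonal projection of $\ell^2(\Z)$. Its diagonal entries lie in $[0,1]$. The matrix obtained by deleting the diagonal therefore has operator norm at most $1$.

This has two consequences. First, the influences of $S_N$ are at most $1$. Second, for Gaussian noise, $S_N$ is distributed as $\frac12\sum_s\lambda_s(Z_s^2-1)$, where the $Z_s$ are i.i.d.\ standard normal, $|\lambda_s|\le1$ and $\frac12\sum_s\lambda_s^2=v_N\to\infty$. By Lyapunov's theorem, $S_N/\sqrt{v_N}$ is then asymptotically standard normal. Theorem \ref{Thm:inv} extends this to general noise.

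\emph{Part 3.} The tail $P(|\xi|>n)$ is regularly varying, so $P(|\xi-\xi'|>n)\sim2P(|\xi|>n)$. By (\ref{eq:var2}) and Karamata's theorem,
\begin{equation}\label{eq:vN}
v_N\sim\E\min(|\xi|,N)\sim N^{2H}L(N)/(2H).
\end{equation}
Since $X(n)$ is stationary, the covariance of $U_N(t):=S_{[Nt]}/\sqrt{v_N}$ converges to that of $B_H$.

We next show that $U_N(t)$ is asymptotically uncorrelated with each $T_N(I,\Delta)$. The covariance is zero unless $I=\{0,l\}$ for some $l\ge1$. In that case it equals
\[
\frac1{\sqrt{Nv_N}}\sum_sa_sa_{s+l}\,\nu(s),\qquad\nu(s)=\#\{n:\ 1\le n\le[Nt],\ (n-s)/N\in\Delta\}.
\]
We have $|\nu(s)-\nu(0)|\le\min(|s|,Nt)$ and $\sum_sa_sa_{s+l}=0$. By (\ref{eq:vN}), the absolute value of the sum is thus at most
\[
\frac12\sum_s(a_s^2+a_{s+l}^2)\min(|s|,Nt)=O(v_N).
\]
The covariance is therefore $O(\sqrt{v_N/N})$, which tends to $0$.

Each $T_N(I,\Delta)$ has influences $O(1/N)$, and is asymptotically normal by the central limit theorem for finitely dependent sequences. The covariance of $T_N(I,\Delta)$ and $T_N(I',\Delta')$ tends to $\mathbf 1_{\{I=I'\}}|\Delta\cap\Delta'|$. By Theorem \ref{Thm:inv} and the proof of part 2, any finite collection of the $U_N(t)$ and the $T_N(I,\Delta)$ has a Gaussian limit in which the two groups are independent.

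Finally, let $U_N^*$ be a finite linear combination of values of $U_N$, and let $Y_N^*$ be one of values of the components of $\mathbf Y_N$. By Theorem \ref{Thm:BT}, $Y_N^*$ is eventually within $\eta$ in $L^2$ of a fixed polynomial in the $T_N(I,\Delta)$. The continuous mapping theorem then gives
\[
\limsup_{N\to\infty}\big|\E e^{i(U_N^*+Y_N^*)}-\E e^{iU_N^*}\,\E e^{iY_N^*}\big|\le2\eta.
\]
Since $\eta$ is arbitrary, $U_N\ConvFDD B_H$ and $\mathbf Y_N\ConvFDD\mathbf Y$, the joint convergence and the independence follow.
\end{proof}

\subsection{Range of the Hurst index}

\begin{proof}[Proof of Theorem \ref{Thm:range}]
Condition (\ref{eq:decay}) gives $\sum_{i>n}a_i^2=O(n^{2d-1})$. Together with (\ref{eq:tail}), this forces $H\le d<1/4$.

Conversely, let $0<H<1/4$, and define $\kappa\in(0,1)$ by $1-2H=1/(1+\kappa)$. Consider the Blaschke product
\[
A(z)=\prod_{j=1}^\infty\frac{r_j-z}{1-r_jz},\qquad r_j=\frac{1-\lambda_j}{1+\lambda_j},\qquad\lambda_j=j^{-1/\kappa}.
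\]
It converges because $\sum_j\lambda_j<\infty$. Its coefficients are real, and $A(0)=0$ because $r_1=0$. So it defines a causal all-pass filter. We show that $|a_n|\le Cn^{H-1}$ and that (\ref{eq:tail}) holds.

For $0<\omega\le\pi$, write $A(e^{i\omega})=e^{i\psi(\omega)}$ with $\psi$ smooth. Then
\begin{equation}\label{eq:psi}
\psi'(\omega)=\sum_j\frac{1-r_j^2}{|1-r_je^{i\omega}|^2}=\sum_j\frac{\lambda_j}{\lambda_j^2+(1-\lambda_j^2)\sin^2(\omega/2)}.
\end{equation}
Every term is nonincreasing in $\omega$ and is at most $C/\omega$. With $\tau=\tan(\omega/2)$, the sum equals $(1+\tau^2)\tau^{-1}\sum_jf(j\tau^\kappa)$, where $f(x)=x^{1/\kappa}/(1+x^{2/\kappa})$ is bounded, unimodal and integrable. Hence, for some $c_0,c_1>0$,
\begin{equation}\label{eq:psi2}
\psi'(\omega)\sim c_0\,\omega^{-1-\kappa},\qquad-\psi''(\omega)\ge c_1\,\omega^{-2-\kappa},\qquad\omega\downarrow0.
\end{equation}
For the second bound, keep only the terms of (\ref{eq:psi}) with $\omega\le\lambda_j\le2\omega$. Their number is of order $\omega^{-\kappa}$, and each has a derivative of order $-\omega^{-2}$.

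We have $a_n=\pi^{-1}\mathrm{Re}\int_0^\pi e^{i(\psi(\omega)-n\omega)}d\omega$. For large $n$, define $\omega_n$ by $\psi'(\omega_n)=n/2$, so that $\omega_n$ is of order $n^{-1/(1+\kappa)}$. Apply van der Corput's lemma \cite[Chapter VIII, Proposition 2]{Stein}, with the second derivative on $(0,\omega_n]$ and with the first derivative, which is monotone, on $[\omega_n,\pi]$. This gives
\[
|a_n|\le C\omega_n^{1+\kappa/2}+C/n\le Cn^{H-1},
\]
which is (\ref{eq:decay}) with $d=H$.

For the tail, Parseval's identity gives, for $\delta>0$,
\[
1-\sum_na_n^2e^{-2\delta n}=\frac1\pi\int_0^\pi\Big(1-\prod_j(1-x_j)\Big)d\omega,\qquad x_j=\frac{(1-e^{-2\delta})(1-r_j^2)}{|1-r_je^{-\delta+i\omega}|^2}.
\]
The ratio $|1-r_je^{-\delta+i\omega}|/|1-r_je^{i\omega}|$ is at least $1/2$, and equals $1+O(\delta/\omega)$ uniformly in $j$. Substitute $\omega=\delta^{1/(1+\kappa)}y$. By (\ref{eq:psi}) and (\ref{eq:psi2}), the integrand is at most $\min(1,Cy^{-1-\kappa})$. For fixed $y$, as $\delta\to0$, we have $\sup_jx_j\to0$ and $\sum_jx_j\to2c_0y^{-1-\kappa}$. By dominated convergence,
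\[
1-\sum_na_n^2e^{-2\delta n}\sim\frac{\delta^{1-2H}}\pi\int_0^\infty\big(1-e^{-2c_0y^{-1-\kappa}}\big)dy.
\]
Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT} now yields $\sum_{i>n}a_i^2\sim c_2n^{2H-1}$ for some $c_2>0$. This is (\ref{eq:tail}).
\end{proof}

\end{document}
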